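# Minimizers of energy functionals under merely measurable constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxed problem of minimizing a convex integral functional under arbitrarily many linear equality constraints. Léonard characterized its solutions for constraint functions in an Orlicz space, describing their singular parts through an element of the bidual. We improve this characterization in three ways:

- the constraint functions are only assumed to be measurable (those outside the linear span of the dual domain are inactive);
- the singular part is described by a countably additive measure on the directions of the constraint space, with an explicit cost, which for the relative entropy is an exponential tail rate;
- for every constraint value of finite energy, one measurable dual parameter characterizes both parts of the minimizers, through two pointwise conditions and a domination condition.

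The domination condition is superfluous for finitely many constraints. For strictly convex energies it is also superfluous if the integrand is even, or if the constraints are Orlicz integrable and their value is interior. An example shows that it cannot be removed in general.

*Keywords:* maximum entropy, convex integral functionals, singular parts, conical measures, heavy tails.

*Mathematics Subject Classification:* 49N15, 46E30, 52A41, 94A17.

## 1. Introduction

Let $R$ be a $\sigma$-finite measure on $(\Omega,\mathcal A)$, let $\gamma^*$ be the conjugate of a convex integrand $\gamma$, and let $\varphi$ map $\Omega$ into the algebraic dual $\mathcal X$ of a vector space $\mathcal Y$. For $x\in\mathcal X$, the minimum energy problem reads

$$\text{minimize } I(f)=\int\gamma^*(f)\,dR\quad\text{subject to}\quad\int\langle y,\varphi\rangle f\,dR=\langle x,y\rangle,\ \ y\in\mathcal Y.\tag{1.1}$$

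If the tails of $\varphi$ are not light, a minimizing sequence may lose part of the constraint in the limit [Cs]. One is then led to a relaxed problem, whose value is that of the dual problem and whose solutions may have a singular part. This relaxed problem is our subject.

**Earlier work.** After treating very integrable constraints in [Lé1], Léonard [Lé2] assumed only that each $\langle y,\varphi\rangle$ lies in the Orlicz space of $\gamma$. His Theorem 7.6 describes the minimizers when $\gamma$ is even and $x$ is a subgradient constraint. His Theorem 9.2 deals with all admissible $x$ under steepness and $\Delta_2$ conditions. In both, the singular part ranges over a cone defined by a linear form $\zeta_2$ on the space of singular forms. The sequels [Lé3], [Lé4] allow integrands depending on $\omega$ and convex constraint sets. They keep the Orlicz assumption and the bidual parameter, and their characterization is for interior constraints.

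Csiszár and Matúš [CM1], [CM2] need neither integrability nor interiority, for finitely many constraints and strictly convex integrands on the half-line. They describe limits of densities and introduce no singular part. They also prove that the densities attached to a dual maximizing sequence converge, and they note that this argument does not need finite dimension. In their setting the function $\gamma'(z(\varphi))$ below is this limit.

Countably additive singular parts are known for energies of linear growth, when $\Omega$ is compact and $\varphi$ is continuous [Ro], [BL], [CGG]. For constraints with strictly ordered growth on a half-line, the loss of the last constraint is analyzed in [Nam].

**Purpose of the paper.** We remove the integrability assumption from the theorems of [Lé2], together with their conditions on $x$ and on the growth of $\gamma$. We also dispense with the bidual. The singular part is described by a measure on $\mathcal X$, carried by the set where the dual parameter touches an explicit function $J$. No topology on $\Omega$ is used. We consider equality constraints only.

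**Borrowed ideas.** Recording concentration by a measure on directions goes back to [DM] and [AB]. Our measures represent conical measures in the sense of Choquet [Ch]. The gluing argument of Proposition 3.3 comes from [Ro] and [Lé2]. Lexicographic parameters appear as force fields in [Lé1], [Lé2] and as astral points in [DST]. For the relative entropy, $J$ is akin to the gauge functions of multivariate extreme value theory [NW].

A plan of the paper closes Section 2.

## 2. Setting and description of the results

**The integrand.** We always assume that

$$\gamma:\Omega\times\mathbb R\to\,]-\infty,\infty]\text{ is measurable; each }\gamma(\omega,\cdot)\text{ is convex, l.s.c., zero at }0,\text{ finite near }0,\text{ and not linear.}\tag{2.1}$$

The variable $\omega$ is omitted. We have $\gamma^*\ge0$, and $\operatorname{dom}\gamma^*$ is an interval with endpoints $\kappa_-<\kappa_+$, where $\kappa_\pm=\lim_{s\to\pm\infty}\gamma(s)/s$. We put $\partial\gamma(\pm\infty)=\{\kappa_\pm\}\cap\mathbb R$ and

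$$G(t,s)=\gamma^*(t)+\gamma(s)-ts\ge0 .$$

If $\gamma^*$ is strictly convex on its domain, $\partial\gamma(s)$ has at most one element, written $\gamma'(s)$.

Let $\mathcal C$ be the convex set of measurable $u:\Omega\to\mathbb R$ with $\gamma(u)^+\in L_1(R)$. Put $\Phi(u)=\int\gamma(u)\,dR\in[-\infty,\infty[$ on $\mathcal C$, and $\Phi=\infty$ elsewhere. We shall constantly use that $0\in\mathcal C$ and that

$$\text{a measurable function lying pointwise between two elements of }\mathcal C\text{ belongs to }\mathcal C.\tag{2.2}$$

**The constraints.** Elements of $\mathcal Y$ are viewed as functions on $\mathcal X$, so that we write $y(x)$ and $y(\varphi)$. They generate the topology and the $\sigma$-field of $\mathcal X$. The map $\varphi$ is measurable. Put

$$\Lambda(y)=\Phi(y(\varphi)),\qquad D=\{\Lambda<\infty\},\qquad\Lambda^*(x)=\sup_{y\in D}\{y(x)-\Lambda(y)\}.$$

We call $x$ *admissible* if $\Lambda^*(x)<\infty$, and *interior* if it lies in the intrinsic core of $\operatorname{dom}\Lambda^*$. The Orlicz assumption of [Lé2] is

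$$\text{for every }y\in\mathcal Y\text{ there is }\lambda>0\text{ with }\lambda y\in D.\tag{2.3}$$

It is not in force unless we say so. Since $\Lambda^*(x)$ depends only on the restriction of $x$ to $D$, we replace $\mathcal Y$ by the span of $D$. Thus, from now on,

$$\mathcal Y=\operatorname{span}D.\tag{2.4}$$

The discarded constraints can be met at no cost (Remark 3.4). Condition (2.4) is much weaker than (2.3). For instance, it holds for the family of all polynomial moments of an exponential law, with $\gamma(s)=e^s-1$. In that case $D$ has empty intrinsic core, so that no translation of $D$ restores (2.3).

**The extended problem.** Let $L_\gamma=\{u:\pm\lambda u\in\mathcal C\text{ for some }\lambda>0\}$. Let $U$ be the order ideal of measurable functions, modulo null sets, generated by $L_\gamma$ and the functions $y(\varphi)$. On its algebraic dual $U^*$, consider

$$\text{minimize }\ \overline I(\ell)=\sup_{u\in U\cap\mathcal C}\{\ell(u)-\Phi(u)\}\quad\text{subject to}\quad\ell(y(\varphi))=y(x),\ \ y\in\mathcal Y.\tag{$\overline P_x$}$$

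For admissible $x$, its set of solutions is denoted $\mathcal S(x)$. Under the assumptions of [Lé2], $U$ is the Orlicz space and $(\overline P_x)$ is exactly the problem studied there ([Lé2], Proposition 5.1).

**Measures on directions.** Let $\mathcal H$ be the vector lattice of functions on $\mathcal X$ generated by $\mathcal Y$. Its elements are continuous and positively homogeneous. Define

$$\mathcal H_\gamma=\{h\in\mathcal H:\ h\ge0,\ h(\varphi)\in\mathcal C,\ -h(-\varphi)\in\mathcal C\},\qquad J(\xi)=\sup_{h\in\mathcal H_\gamma}h(\xi).$$

By (2.2), $\mathcal H_\gamma$ is stable under finite maxima and contains every nonnegative element of $\mathcal H$ dominated by one of its members. Moreover, $y\in D$ if and only if $y^+\in\mathcal H_\gamma$. The function $J:\mathcal X\to[0,\infty]$ is lower semicontinuous and positively homogeneous. It is computed in Proposition 4.1 and Theorem 8.1.

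A *direction measure* is a nonnegative countably additive measure $\nu$ on $\mathcal X$, possibly infinite, which integrates every $y\in\mathcal Y$. Its *resultant* is the element $y\mapsto\int y\,d\nu$ of $\mathcal X$, and its *cost* is

$$\mathcal J(\nu)=\sup_{h\in\mathcal H_\gamma}\int h\,d\nu .$$

If the cost is finite, choose an increasing sequence $h_k\in\mathcal H_\gamma$ with $\int h_k\,d\nu\to\mathcal J(\nu)$, and put $J_\nu=\sup_kh_k$. Then $\mathcal J(\nu)=\int J_\nu\,d\nu$. Considering $h\vee h_k$ shows that $h\le J_\nu$ $\nu$-a.e., for each $h\in\mathcal H_\gamma$.

This definition only serves to avoid measurability questions. We have $J_\nu=J$ $\nu$-a.e. if $\mathcal Y$ has at most countable dimension, because $J$ is then a countable supremum. The same holds if $\nu$ is a finite Radon measure, by monotone convergence for nets of continuous functions.

A *pair* $(f,\nu)$ consists of a direction measure $\nu$ and a measurable $f$ with $f\,y(\varphi)\in L_1(R)$ for all $y$. Our second problem is

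$$\text{minimize }\ I(f)+\mathcal J(\nu)\quad\text{subject to}\quad\int y(\varphi)f\,dR+\int y\,d\nu=y(x),\ \ y\in\mathcal Y.\tag{$\widetilde P_x$}$$

We call $I(f)+\mathcal J(\nu)$ the *energy* of the pair. Every pair satisfies the constraint for exactly one $x$.

**The results.** Both problems have the value $\Lambda^*(x)$. Every $\ell$ of finite energy splits as $f\cdot R+\ell^s$, and $\ell^s$ induces a direction measure $\nu_\ell$. The form $\ell$ is a minimizer exactly when $(f,\nu_\ell)$ is optimal and has the same energy (Theorem 4.4).

For each admissible $x$ there is a measurable function $z\le J$ on $\mathcal X$, a lower limit of linear forms, such that the optimal pairs are the feasible pairs of finite energy with

$$f\in\partial\gamma(z(\varphi))\quad R\text{-a.e.},\qquad z=J_\nu\quad\nu\text{-a.e.},\tag{2.5}$$

which also satisfy a domination condition (Theorem 5.3). If $\gamma^*$ is strictly convex, domination can be omitted when $\gamma$ is even, and also when (2.3) holds and $x$ is interior. The part played by $\zeta_2$ in [Lé2] is then taken by the integral $\int z\,d\nu_\ell$ (Theorem 5.4). For finitely many constraints, (2.5) with a lexicographic $z\le J$ is necessary and sufficient, and no approximating sequence appears (Theorem 6.1).

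**Plan.** Section 3 studies the linear forms of finite energy. Section 4 passes from singular forms to measures. Sections 5 and 6 contain the characterizations. Section 7 shows, for strictly convex $\gamma^*$, that the optimal measures are exactly the concentration defects of minimizing densities. Section 8 treats the relative entropy and gives examples.

## 3. Linear forms of finite energy

We first record a standard form of the Hahn–Banach theorem.

**Lemma 3.1.** *Let $T:Y\to W$ be a linear map between vector spaces and $\Psi:W\to[-\infty,\infty]$ a convex function such that $TY+\operatorname{dom}\Psi$ is absorbing. Let $\alpha\in Y^*$ be such that $c=\sup_y\{\alpha(y)-\Psi(Ty)\}$ is finite. Then there is $\ell\in W^*$ with $\ell\circ T=\alpha$ and $\ell\le\Psi+c$.*

*Proof.* The convex function $p(u)=\inf_y\{\Psi(u+Ty)-\alpha(y)\}$ has an absorbing domain, and $p(0)=-c$. It is therefore proper and has an algebraic subgradient $\ell$ at $0$. Evaluating $p\ge\ell-c$ at $u-Ty$ gives $\Psi(u)+c\ge\ell(u)+\alpha(y)-\ell(Ty)$ for all $u$ and $y$. Both assertions follow. ∎

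The next lemma replaces the Orlicz assumption. Although $\mathcal C$ need not absorb $U$, it does so modulo the constraint functions.

**Lemma 3.2.** *For every $u\in U$ there are $y\in\mathcal Y$, $\lambda>0$ and $K<\infty$ such that $\Phi\big((u'+y(\varphi))/\lambda\big)\le K$ whenever $|u'|\le|u|$.*

*Proof.* By (2.4), $|u|\le a(|u_0|+\sum_{i=1}^k|v_i|)$ with $a>0$, $\pm u_0\in\mathcal C$, $v_i=y_i(\varphi)$ and $y_i\in D$. Write $u'=a(\theta_0u_0+\sum\theta_iv_i)$ with measurable $|\theta_i|\le1$. Then

$$\frac{u'+a\sum v_i}{a(2k+1)}=\frac1{2k+1}\,\theta_0u_0+\frac2{2k+1}\sum_{i=1}^k\frac{1+\theta_i}2\,v_i .$$

This is a convex combination of functions lying between $-u_0$ and $u_0$, or between $0$ and some $v_i$. Its image under $\gamma$ is at most $\gamma(u_0)^++\gamma(-u_0)^++\sum\gamma(v_i)^+$, which is integrable. ∎

An order bounded form $m\in U^*$ is *singular* if for each $u\in U$ there are measurable sets $\Omega_k\uparrow\Omega$ such that $m(u')=0$ whenever $|u'|\le|u|1_{\Omega_k}$. We put $I_s(m)=\sup\{m(u):u\in U\cap\mathcal C\}$.

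Fix an integrable function $\rho>0$ and a measurable $w>0$ with $\gamma(\pm w)\le\rho$. Such a $w$ exists because $\gamma$ is continuous at $0$, and $w\in L_\gamma$.

**Proposition 3.3.** *If $\overline I(\ell)<\infty$, then $\ell=f\cdot R+\ell^s$ in a unique way, with $fU\subset L_1(R)$ and $\ell^s$ singular. Moreover, $\overline I(\ell)=I(f)+I_s(\ell^s)$.*

*Proof.* With the notation of Lemma 3.2, $\ell(u')\le\lambda(\overline I(\ell)+K)-\ell(y(\varphi))$ for $|u'|\le|u|$. So $\ell$ is order bounded, and $g\mapsto\ell(wg)$ is continuous on $L_\infty(R)$. By the Yosida–Hewitt decomposition [YH], there are a function $f$ with $fw\in L_1$ and sets $B_k\uparrow\Omega$ such that $\ell(wg)=\int fwg\,dR$ for all bounded $g$ vanishing outside some $B_k$.

For $u\in U$, put $\Omega_k=B_k\cap\{|u|\le kw\}$. The numbers $\int_{\Omega_k}|fu|\,dR=\ell(\operatorname{sign}(f)|u|1_{\Omega_k})$ are bounded, so $fu\in L_1$. The same sets show that $\ell^s=\ell-f\cdot R$ is singular. Uniqueness holds because a singular form of the type $g\cdot R$ is zero.

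Young's inequality gives $\overline I(\ell)\le I(f)+I_s(\ell^s)$. Conversely, take $u_1,u_2\in U\cap\mathcal C$. The functions $\gamma(u_i)$ are integrable, since $\overline I(\ell)<\infty$. Let $\Omega_k$ be the sets attached to $u_1-u_2$. Testing $\overline I(\ell)$ with $u_11_{\Omega_k}+u_21_{\Omega_k^c}$ and letting $k\to\infty$, we obtain

$$\overline I(\ell)\ge\int\big(fu_1-\gamma(u_1)\big)\,dR+\ell^s(u_2).$$

Now enumerate the rationals. Let $u_1(\omega)$ maximize $qf-\gamma(q)$ among $0$ and those of the first $n$ rationals $q$ with $|q|\le nw$ and $\gamma(q)\le n\rho$. Then $u_1\in U\cap\mathcal C$, and $0\le fu_1-\gamma(u_1)\uparrow\gamma^*(f)$ as $n\to\infty$. Monotone convergence and a supremum over $u_2$ finish the proof. ∎

**Remark 3.4.** Let $y$ belong to the original space of constraints, before the reduction (2.4), and suppose that $u+y(\varphi)\in\mathcal C$ for some $u\in U$. Lemma 3.2 gives $y'\in\operatorname{span}D$ with $-u+y'(\varphi)\in\lambda\mathcal C$. Hence $y+y'\in(1+\lambda)D$ and $y\in\operatorname{span}D$.

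It follows that a feasible $\ell$ has a well defined extension $u+y(\varphi)\mapsto\ell(u)+y(x)$. This extension satisfies all the original constraints. Its energy is unchanged, since the larger space contains no new element of $\mathcal C$.

## 4. The singular part as a measure

The cost of a direction depends only on the behaviour of $\varphi$ near the line which it spans.

**Proposition 4.1.** *For $\xi\ne0$, $J(\xi)$ is the supremum of $y(\xi)$ over those $y\in\mathcal Y$ for which*

$$\int_{\{\varphi\in N\cup(-N)\}}\gamma(y(\varphi))^+\,dR<\infty$$

*for some measurable cone $N$ which is a neighbourhood of $\xi$.*

*Proof.* Both quantities are nonnegative. If $h\in\mathcal H_\gamma$ and $0<y(\xi)<h(\xi)$, then $y$ qualifies with $N=\{0<y<h\}$, by (2.2).

Conversely, let $y$ and $N$ qualify, with $y(\xi)>0$. There are $y_1,\dots,y_k$ vanishing at $\xi$ such that $\{\sum|y_i|<y\}\subset N$. The function $h=(y-\sum|y_i|)^+$ vanishes outside $N$ and satisfies $0\le h\le y^+$. Hence $h\in\mathcal H_\gamma$, and $h(\xi)=y(\xi)$. ∎

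**Lemma 4.2.** *Every positive linear form $M$ on $\mathcal H$ is given by a direction measure: $M(h)=\int h\,d\nu$.*

*Proof.* The separated completion of $\mathcal H$ for the seminorm $M(|h|)$ is an abstract $L$-space. By Kakutani's theorem [Ka], it is lattice isometric to some $L_1(m)$. We thus get a lattice homomorphism $\pi:\mathcal H\to L_1(m)$ with $M(h)=\int\pi h\,dm$.

Choose real-valued versions of $\pi y$ for $y$ in a Hamel basis of $\mathcal Y$. They define a measurable $\mathcal X$-valued map $\theta$ with $y(\theta)=\pi y$ a.e. for each $y$. As $\pi$ preserves the lattice operations, $h(\theta)=\pi h$ a.e. for each $h\in\mathcal H$. Take for $\nu$ the image of $m$ under $\theta$. ∎

Direction measures which agree on $\mathcal H$ are called *$\mathcal H$-equivalent*. They have the same resultant and the same cost. In the setting of [Lé2], each class of finite cost has a simple representative.

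**Proposition 4.3.** *Assume (2.3). Then $Z=\{J\le1\}$ is compact. Every $\nu$ of finite cost is $\mathcal H$-equivalent to a Radon measure on $Z$ which has mass $\mathcal J(\nu)$ and is carried by $\{J=1\}$.*

*Proof.* Each $|y|$ has a positive multiple in $\mathcal H_\gamma$. So $Z$ is bounded and closed, hence compact. We claim that

$$h\in\mathcal H\ \text{ and }\ h<1\text{ on }Z\quad\Longrightarrow\quad h^+\in\mathcal H_\gamma.\tag{4.1}$$

Otherwise, for each $g\in\mathcal H_\gamma$ the inequality $h\le g$ fails, and by homogeneity there is $\xi_g$ with $g(\xi_g)<1=h(\xi_g)$. Along the directed set $\mathcal H_\gamma$, each $y(\xi_g)$ is eventually bounded. The net therefore has a cluster point $\xi\in\mathcal X$. It satisfies $J(\xi)\le1=h(\xi)$, a contradiction.

Since $0\in Z$, (4.1) gives $\int h\,d\nu\le\mathcal J(\nu)\max_Zh$ for all $h\in\mathcal H$. The Hahn–Banach and Riesz theorems yield a Radon measure $\nu'$ on $Z$, of mass $\mathcal J(\nu)$, which agrees with $\nu$ on $\mathcal H$. Finally $\int J\,d\nu'=\mathcal J(\nu)$, so $J=1$ $\nu'$-a.e. ∎

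Let $\overline I(\ell)<\infty$. A *profile* of $\ell$ is a direction measure $\nu_\ell$ such that

$$\int h\,d\nu_\ell=\ell^s_+\big(h(\varphi)\big)+\ell^s_-\big(h(-\varphi)\big),\qquad h\in\mathcal H.$$

Profiles exist by Lemma 4.2, and what follows holds for any choice of one. Note that $\int y\,d\nu_\ell=\ell^s(y(\varphi))$.

**Theorem 4.4.** *Assume (2.1) and (2.4). Problems $(\overline P_x)$ and $(\widetilde P_x)$ both have the value $\Lambda^*(x)$. If $x$ is admissible, both have solutions. In that case, a form $\ell=f\cdot R+\ell^s$ of finite energy belongs to $\mathcal S(x)$ if and only if $(f,\nu_\ell)$ solves $(\widetilde P_x)$ and $I_s(\ell^s)=\mathcal J(\nu_\ell)$.*

*Proof.* Let $(f,\nu)$ be a feasible pair of finite energy and let $y\in D$. By Young's inequality, $\gamma(y(\varphi))$ is integrable. The constraint gives

$$I(f)+\mathcal J(\nu)-\big[y(x)-\Lambda(y)\big]=\int G\big(f,y(\varphi)\big)\,dR+\int(J_\nu-y)\,d\nu.\tag{4.2}$$

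Both integrands are nonnegative, so the energy of the pair is at least $\Lambda^*(x)$.

Next let $\ell$ be feasible with finite energy. Then $(f,\nu_\ell)$ is feasible. For $h\in\mathcal H_\gamma$,

$$\int h\,d\nu_\ell=\sup\{\ell^s(a-b):\ 0\le a\le h(\varphi),\ 0\le b\le h(-\varphi)\}\le I_s(\ell^s),$$

because $a-b\in\mathcal C$ by (2.2). Therefore

$$\Lambda^*(x)\le I(f)+\mathcal J(\nu_\ell)\le I(f)+I_s(\ell^s)=\overline I(\ell).\tag{4.3}$$

If $x$ is admissible, Lemma 3.2 allows us to apply Lemma 3.1 with $W=U$, $Ty=y(\varphi)$ and $\Psi=\Phi$. It gives a feasible $\ell$ with $\overline I(\ell)\le\Lambda^*(x)$. All the assertions now follow from (4.3). ∎

## 5. Characterization I: arbitrarily many constraints

**Definition 5.1.** A *dual parameter* is a function $z=\liminf_ny_n$ on $\mathcal X$, given together with a sequence $y_n\in D$ such that $y_n(\varphi)$ converges $R$-a.e. in $[-\infty,\infty]$.

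Such a function is measurable and positively homogeneous, and $z\le J$. It is linear on the subspace where $(y_n)$ converges in $\mathbb R$.

**Lemma 5.2.** *Fix $\omega$. Let $t\in\operatorname{dom}\gamma^*$, and let $s_n\in\operatorname{dom}\gamma$ tend to $s\in[-\infty,\infty]$. Then $G(t,s_n)\to0$ if and only if $t\in\partial\gamma(s)$.*

*Proof.* If $s$ is finite, $G(t,s_n)\to G(t,s)$, since $\gamma$ is continuous, with values in $]-\infty,\infty]$, on the closure of its domain. Let $s=+\infty$. If $t<\kappa_+$, then $G(t,s_n)\to\infty$. If $t=\kappa_+$, the function $r\mapsto tr-\gamma(r)$ is nondecreasing with supremum $\gamma^*(t)$, so $G(t,s_n)\to0$. The case $s=-\infty$ is symmetric. ∎

**Theorem 5.3.** *Assume (2.1) and (2.4), and let $x$ be admissible. There is a dual parameter $z$ such that a feasible pair $(f,\nu)$ of finite energy solves $(\widetilde P_x)$ if and only if*

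*(i) $f\in\partial\gamma(z(\varphi))$ $R$-a.e.;*

*(ii) $z=J_\nu$ $\nu$-a.e.;*

*(iii) $\sup_nG(f,y_n(\varphi))\in L_1(R)$ and $\sup_ny_n^-\in L_1(\nu)$.*

*Conversely, a pair of finite energy which satisfies (i)–(iii) for some dual parameter is optimal for the constraint which it satisfies.*

*Proof.* We begin with the converse. By (i) and Lemma 5.2, $G(f,y_n(\varphi))\to0$ a.e. By (ii) and $y_n\le J_\nu$, we have $y_n\to J_\nu$ $\nu$-a.e. By (iii) and dominated convergence, the right-hand side of (4.2) tends to $0$ along $(y_n)$. So the energy of the pair equals $\Lambda^*(x)$.

We now construct $z$. Choose $y_n\in D$ with

$$y_n(x)-\Lambda(y_n)\ge\Lambda^*(x)-2^{-n}.\tag{5.1}$$

By (4.2), every optimal pair satisfies

$$\sum_nG\big(f,y_n(\varphi)\big)\in L_1(R),\qquad\sum_n(J_\nu-y_n)\in L_1(\nu).\tag{5.2}$$

Fix one optimal pair and put $v_n=y_n(\varphi)$. As $\gamma$ is not linear, the convex function $G(f(\omega),\cdot)$ is not constant, so it tends to $\infty$ at one end of $\mathbb R$ at least. By (5.2), for almost every $\omega$ the sequence $v_n(\omega)$ is bounded above or bounded below.

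Put $g_n=\sup_kv_k-v_n$ where this supremum is finite, and $g_n=v_n-\inf_kv_k$ elsewhere. For any sequence of nonnegative measurable functions, suitable convex combinations of the tails converge a.e. in $[0,\infty]$ ([DS], Lemma A1.1). Apply this to $(g_n)$, and replace $y_n$ by the corresponding convex combination of $y_n,y_{n+1},\dots$ Then $y_n(\varphi)$ converges a.e., and (5.1) is preserved by concavity.

Put $z=\liminf y_n$. Every optimal pair still satisfies (5.2). This gives (i) through Lemma 5.2, and it gives (ii) and (iii) directly. ∎

**Theorem 5.4.** *Assume in addition that $\gamma^*$ is strictly convex. Let $x$ be admissible, let $z$ be as in Theorem 5.3, and put*

$$f=\gamma'(z(\varphi)),\qquad x^s=x-\int\varphi f\,dR .$$

*The solutions of $(\widetilde P_x)$ are the pairs $(f,\nu)$ where $\nu$ has finite cost and resultant $x^s$, satisfies (ii), and satisfies*

$$\int z\,d\nu=z(x^s).\tag{5.3}$$

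*Condition (5.3) follows from the others if*

*(a) $\gamma$ is even, or*

*(b) (2.3) holds and $x$ is interior.*

*In these two cases,*

$$\mathcal S(x)=\Big\{\ell=f\cdot R+\ell^s\text{ feasible, of finite energy}:\ I_s(\ell^s)=\int z\,d\nu_\ell\Big\}.\tag{5.4}$$

*Proof.* By (i), all optimal pairs have the first component $f$. For an optimal $(f,\nu_0)$, (ii) and (iii) give $y_n(x^s)=\int y_n\,d\nu_0\to\mathcal J(\nu_0)$. So a measure $\nu$ with resultant $x^s$ is optimal exactly when $\mathcal J(\nu)=z(x^s)$. Under (ii), which is necessary, this equality is (5.3).

Suppose that $y_n^-/C\in\mathcal H_\gamma$ for some $C\ge1$ and all $n$. Then $|y_n|\le CJ_\nu$ a.e., and (ii) implies (5.3) by dominated convergence. In case (a) we have $-y_n\in D$, and $C=1$ will do.

In case (b), the set $D^\circ=\{\xi:y(\xi)\le1\text{ for all }y\in D\}$ is compact, convex and contains $Z$. For $\xi\in D^\circ$ we have $\Lambda^*(x+\xi)\le\Lambda^*(x)+1$. Since $x$ is interior, $x-\varepsilon\xi$ is admissible for some $\varepsilon>0$, and

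$$-\varepsilon y_n(\xi)\le\Lambda^*(x-\varepsilon\xi)-\big[y_n(x)-\Lambda(y_n)\big].$$

Thus $(y_n)$ is pointwise bounded on $D^\circ$. A family of continuous linear forms which is pointwise bounded on a compact convex set is uniformly bounded there ([Ru], Theorem 2.9). Now (4.1) provides $C$.

Finally, $\int z\,d\nu_\ell\le\mathcal J(\nu_\ell)\le I_s(\ell^s)$, and the first inequality is an equality exactly under (ii). So (5.4) follows from Theorem 4.4. ∎

## 6. Characterization II: finitely many constraints

Let $\dim\mathcal Y=d<\infty$. The *lexicographic form* built on $n_1,\dots,n_k,y_0\in\mathcal Y$, where $0\le k\le d$, is the following function $z$ on $\mathcal X$. If all the $n_i(\xi)$ vanish, then $z(\xi)=y_0(\xi)$. Otherwise $z(\xi)=\pm\infty$, according to the sign of the first nonzero $n_i(\xi)$.

**Theorem 6.1.** *Assume (2.1), (2.4) and $\dim\mathcal Y=d<\infty$. A feasible pair $(f,\nu)$ of finite energy solves $(\widetilde P_x)$ if and only if there is a lexicographic form $z$ such that $z\le J$ on $\mathcal X$ and*

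$$f\in\partial\gamma(z(\varphi))\quad R\text{-a.e.},\qquad z=J\quad\nu\text{-a.e.}\tag{6.1}$$

*For any such $z$, the solutions of $(\widetilde P_x)$ are exactly the feasible pairs of finite energy which satisfy (6.1). In any solution, $\nu$ can be replaced by a sum of at most $d$ Dirac masses.*

*Proof.* Every sequence $(y_n)$ in $\mathcal Y$ has a subsequence converging pointwise to a lexicographic form (see [DST]). Indeed, this is clear if the sequence is bounded. Otherwise we may assume that $\|y_n\|\to\infty$ and $y_n/\|y_n\|\to n_1$. This settles the limit outside $\ker n_1$, and we apply induction on the dimension to the restrictions to $\ker n_1$. Applied to the sequence of Theorem 5.3, this proves necessity.

Conversely, assume $z\le J$ and (6.1). Let $(g,\mu)$ be any feasible pair of finite energy. Put $W_0=\mathcal X$ and $W_i=W_{i-1}\cap\ker n_i$. Since $J$ is finite $\nu$-a.e., $\nu$ is carried by $W_k$. We show by induction on $i$ that $g=f$ a.e. on $\{\varphi\notin W_i\}$ and that $\mu$ is carried by $W_i$.

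Assume this for $i-1$. On $\{\varphi\in W_{i-1}\}$, we have $f=\kappa_+\ge g$ where $n_i(\varphi)>0$, and $f=\kappa_-\le g$ where $n_i(\varphi)<0$. On $W_{i-1}\cap\{n_i>0\}$ we have $J\ge z=\infty$, so this set is $\mu$-null. The constraint gives

$$\int n_i(\varphi)(g-f)\,dR+\int n_i\,d\mu=0 .$$

Both integrands are nonpositive a.e., so both vanish a.e. This completes the induction.

Using now the constraint for $y_0$, we obtain

$$I(g)+\mathcal J(\mu)-I(f)-\mathcal J(\nu)=\int_{\{\varphi\in W_k\}}G\big(g,y_0(\varphi)\big)\,dR+\int_{W_k}(J-y_0)\,d\mu .$$

The right-hand side is nonnegative, and it vanishes exactly when $(g,\mu)$ satisfies (6.1).

For the last assertion we use Richter's theorem [Ri]: the integrals of $d$ integrable functions can be reproduced by a nonnegative measure with at most $d$ atoms. We apply it to $\nu$ on the cone $\{z=J<\infty\}$, and absorb the weights by homogeneity. The new pair is feasible and satisfies (6.1). ∎

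In particular, for strictly convex $\gamma^*$ and finitely many constraints, formula (5.4) holds at every admissible $x$, with a lexicographic $z$.

## 7. The measures as concentration defects

In this section $\gamma^*$ is strictly convex and $x$ is admissible. We write $f$ for the common first component of the optimal pairs, and $c=\Lambda^*(x)-I(f)$.

A net $(f_\alpha)$ of measurable functions is *minimizing* if $I(f_\alpha)\to\Lambda^*(x)$ and if, for each $y\in\mathcal Y$, the function $f_\alpha y(\varphi)$ is eventually integrable and $\int f_\alpha y(\varphi)\,dR\to y(x)$.

**Lemma 7.1.** *Let $m_1,m_2$ be positive linear forms on $U$ such that $\ell=f\cdot R+m_1-m_2$ is feasible and*

$$m_1(a)+m_2(b)\le c\quad\text{for all }a,b\in U\text{ with }a,b\ge0,\ a\in\mathcal C,\ -b\in\mathcal C.\tag{7.1}$$

*Then $\ell\in\mathcal S(x)$, $m_1=\ell^s_+$ and $m_2=\ell^s_-$.*

*Proof.* Put $m=m_1-m_2$. For $u\in U\cap\mathcal C$ we have $m(u)\le m_1(u^+)+m_2(u^-)\le c$. Hence $\overline I(\ell)\le\Lambda^*(x)$ and $\ell\in\mathcal S(x)$. By Theorems 4.4 and 5.4, the absolutely continuous part of $\ell$ is $f\cdot R$. So $m=\ell^s$ and $I_s(m)=c$.

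Let $r=m_1\wedge m_2$, so that $m_1=m_++r$ and $m_2=m_-+r$. For $u,v\in U\cap\mathcal C$, apply (7.1) to $a=u^+\vee v^+$ and $b=u^-\vee v^-$. This gives $c\ge m(u)+r(|v|)$. Taking the supremum over $u$, we get $r(|v|)=0$. Since $U\cap\mathcal C$ generates the ideal $U$, it follows that $r=0$. ∎

**Theorem 7.2.** *Assume (2.1) and (2.4), let $\gamma^*$ be strictly convex, and let $x$ be admissible.*

*(a) If $(f,\nu)$ solves $(\widetilde P_x)$, then $\nu$ is a profile of some $\ell\in\mathcal S(x)$.*

*(b) Every minimizing net converges to $f$ locally in measure. It has a subnet along which, for some solution $(f,\nu)$,*

$$\int h(f_\alpha\varphi)\,dR\ \longrightarrow\ \int h(f\varphi)\,dR+\int h\,d\nu,\qquad h\in\mathcal H.\tag{7.2}$$

*(c) Every solution $(f,\nu)$ satisfies (7.2) for some minimizing net.*

*Proof.* (a) Apply Lemma 3.1 with $W=U\times U$, $Th=(h(\varphi),h(-\varphi))$ and $\alpha(h)=\int h\,d\nu$. For $\Psi$ take the convex indicator of

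$$\mathcal K=\{(a,b):\ a^+\in\mathcal C,\ -b^+\in\mathcal C\}.$$

Since $Th\in\mathcal K$ means $h^+\in\mathcal H_\gamma$, the supremum in that lemma is $\mathcal J(\nu)=c$.

To check absorption, bound $|a|$ and $|b|$ by $|u|+g(\varphi)$, with $u\in L_\gamma$ and $g=\sum|y_i|$. Then $(a,b)-Tg\le(|u|,|u|)$, so small positive multiples of $(a,b)-Tg$ lie in $\mathcal K$.

We obtain a form $(a,b)\mapsto m_1(a)+m_2(b)$ which is at most $c$ on $\mathcal K$ and equals $\int h\,d\nu$ at $Th$. It is positive, because $\mathcal K$ contains the negative cone. Lemma 7.1 concludes.

(b) Put $\delta(t,t')=\frac12\gamma^*(t)+\frac12\gamma^*(t')-\gamma^*(\frac{t+t'}2)$. For every $s$, we have $2\delta(t,t')\le G(t,s)+G(t',s)$. Together with (4.2), this gives, for each $y\in D$,

$$\limsup_\alpha\int\delta(f_\alpha,f)\,dR\le\Lambda^*(x)-\big[y(x)-\Lambda(y)\big].$$

So $\delta(f_\alpha,f)\to0$ in $L_1$. By strict convexity, $\delta(t,t')$ is positive for $t\ne t'$ and increases as $t$ moves away from $t'$. Hence $f_\alpha\to f$ locally in measure. This convergence is metrizable, so Fatou's lemma applies to it, even along nets.

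For $a,b$ as in (7.1), Young's inequality gives

$$\gamma^*(t)+\gamma(a)^++\gamma(-b)^+-t^+a-t^-b\ge0.\tag{7.3}$$

Taking $a=b=|u|$ with $\pm u\in\mathcal C$ shows that $\int|f_\alpha u|\,dR$ is eventually bounded. Taking $a=v^+$ and $b=v^-$, with $v=y(\varphi)$ and $y\in D$, does the same for $\int(f_\alpha v)^+dR$. It then does so for $\int|f_\alpha v|\,dR$, since $\int f_\alpha v\,dR$ converges. Thus $\int|f_\alpha u|\,dR$ is eventually bounded for each $u\in U$.

Along a subnet, the limits

$$m_1(u)=\lim\int(f_\alpha^+-f^+)u\,dR,\qquad m_2(u)=\lim\int(f_\alpha^--f^-)u\,dR$$

therefore exist for all $u\in U$. They are positive forms by Fatou's lemma, and Fatou's lemma applied to (7.3) gives (7.1). Since $h(t\xi)=t^+h(\xi)+t^-h(-\xi)$, Lemma 7.1 yields (7.2) with $\nu=\nu_\ell$, where $\ell=\lim f_\alpha\cdot R\in\mathcal S(x)$.

(c) Let $\ell$ be given by (a). By the proof of (b), it is enough to find a minimizing net with $f_\alpha\cdot R\to\ell$ pointwise on $U$. Fix $u_1,\dots,u_k\in U$ and put

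$$j(p)=\inf\Big\{I(g):\ gu_i\in L_1,\ \int gu_i\,dR=p_i\text{ for all }i\Big\},\qquad p\in\mathbb R^k.$$

This function is convex, nonnegative and proper. For $\lambda\in\mathbb R^k$ let $u=\sum\lambda_iu_i$. Let $g_n(\omega)$ maximize $qu-\gamma^*(q)$ among $f(\omega)$ and those of the first $n$ rationals $q$ with $\gamma^*(q)+|q|\sum|u_i|\le n\rho$. Then $g_nu-\gamma^*(g_n)\uparrow\gamma(u)$, above the integrable function $fu-\gamma^*(f)$. Hence $j^*(\lambda)\ge\Phi(u)$.

It follows that the lower semicontinuous hull $j^{**}$ of $j$ is at most $\overline I(\ell)=\Lambda^*(x)$ at the point $(\ell(u_i))_i$. So for each $\varepsilon>0$ there is $g$ with $I(g)<\Lambda^*(x)+\varepsilon$ and $|\int gu_i\,dR-\ell(u_i)|<\varepsilon$ for all $i$. Index these functions by $\varepsilon$ and by the finite subsets of $U$. Young's inequality gives $\liminf I(f_\alpha)\ge\Lambda^*(x)$, so the resulting net is minimizing. ∎

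## 8. Relative entropy

Let $R$ be a probability measure and $\gamma(s)=e^s-1$, so that $\gamma^*(t)=t\log t-t+1$ for $t\ge0$. Put $\Gamma(y)=\log\int e^{y(\varphi)}dR$. Then $D=\operatorname{dom}\Gamma$, and $\mathcal H_\gamma$ consists of the $h\ge0$ in $\mathcal H$ with $e^{h(\varphi)}\in L_1(R)$. We write $H(P\mid R)$ for the relative entropy and $\Gamma^*$ for the Cramér transform.

**Theorem 8.1.** *Let $\varphi$ be measurable, with $\mathcal Y$ reduced to the span of $\operatorname{dom}\Gamma$. Then*

$$J(\xi)=-\inf_N\ \limsup_{t\to\infty}\frac1t\log R(\varphi\in tN),\tag{8.1}$$

*where $N$ runs over the measurable neighbourhoods of $\xi$. Whenever $\Gamma^*(x)<\infty$,*

$$\Gamma^*(x)=\min\Big\{H(P\mid R)+\mathcal J(\nu):\ \int\varphi\,dP+\int\xi\,\nu(d\xi)=x\Big\},\tag{8.2}$$

*where $P$ runs over the probability measures integrating every $y(\varphi)$ and $\nu$ over the direction measures. The minimizers are described by Theorem 5.4, and in finite dimension by Theorem 6.1, applied to the constraint function $(1,\varphi)$ and the value $(1,x)$.*

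*Proof.* Let $r(\xi)\ge0$ be the right-hand side of (8.1). Both sides vanish at $0$, so let $\xi\ne0$. If $h\in\mathcal H_\gamma$ and $0<a<h(\xi)$, Markov's inequality with $N=\{h>a\}$ gives $r(\xi)\ge a$. Hence $r\ge J$.

Conversely, let $0<a<b<r(\xi)$. Choose $N$ such that $R(\varphi\in tN)\le e^{-bt}$ for large $t$. It contains a set $\{|y-1|<\varepsilon,\ \sum|y_i|<1\}$ with $y(\xi)=1$ and $y_i(\xi)=0$. Put $h=a(y-\sum|y_i|)^+$. If $h(\eta)>0$ and $k-1<y(\eta)\le k$ for an integer $k>1/\varepsilon$, then $\eta\in kN$ and $h(\eta)\le ak$. Since $\sum_ke^{(a-b)k}<\infty$, we get $h\in\mathcal H_\gamma$. Thus $J(\xi)\ge h(\xi)=a$, which proves (8.1).

Now apply Theorem 4.4 to $(1,\varphi)$, and denote by $\xi_0$ the new coordinate. The value is $\sup_{\lambda,y}\{\lambda+y(x)+1-e^{\lambda+\Gamma(y)}\}=\Gamma^*(x)$. Every positive multiple of $|\xi_0|$ lies in the new class $\mathcal H_\gamma$. So a measure of finite cost is carried by $\{\xi_0=0\}$, and $P=f\cdot R$ is a probability measure with $I(f)=H(P\mid R)$. For each $h$ in the new lattice, $h(1,\cdot)-h(0,\cdot)$ is bounded. The cost of a measure on $\{0\}\times\mathcal X$ is therefore the same for $(1,\varphi)$ as for $\varphi$. ∎

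**Example 8.2 (a heavy tail).** Take $R(dt)=e^{-t}dt$ on $[0,\infty[$ and $\varphi(t)=(t,t^2)$, so that (2.3) fails. By (8.1), $J=0$ on the half-line $\{0\}\times[0,\infty[$ and $J=\infty$ elsewhere.

Let $x_1>0$ and $x_2\ge2x_1^2$. Theorem 6.1, with $z=-\xi_0\log x_1+(1-1/x_1)\xi_1$, shows that the exponential law of mean $x_1$ and $\nu=\delta_{(0,\,x_2-2x_1^2)}$ form an optimal pair. This recovers the familiar loss of the second moment; see [Nam].

**Example 8.3 (a boundary constraint).** On $[0,\infty[\,\times\{0,1\}$, take $R(dt\times\{0\})=e^{-2t}dt$, $R(dt\times\{1\})=\frac12e^{-t}dt$ and $\varphi(t,s)=(t,s)$. Then $J(\xi_1,0)=\xi_1$ for $\xi_1\ge0$, and $J=\infty$ elsewhere.

Let $x=(a,0)$ with $a>1$, and take the lexicographic form with $n_1=-\xi_2$ and $y_0=\xi_1$. It shows that $P=e^{-t}dt\otimes\delta_0$ and $\nu=\delta_{(a-1,0)}$ are optimal, so that $\Gamma^*(x)=a$. The cost of the singular part is set by the tail of $R$ on $\{s=1\}$, where $P$ has no mass. The unrelaxed problem has the larger value $2a-1-\log a$. Duality gaps on the boundary are discussed in [CM2].

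**Example 8.4 (domination cannot be removed).** Keep $\gamma(s)=e^s-1$, without a mass constraint. On $\{1,2,\dots\}\times[0,\infty[$, take the finite measure

$$R(\{k\}\times dt)=4^{-k}e^{-t}(1+t)^{-3}dt,$$

whose fibres are modelled on the example of [Cs]. Let $\mathcal Y$ be the space of finitely supported sequences with $\sum2^{-k}y_k=0$. Let $e_k\in\mathcal X$ be the $k$-th coordinate form, and put $\varphi(k,t)=te_k$.

Here $D=\{y:y_k\le1\text{ for all }k\}$, so (2.3) holds. Every $h\in\mathcal H_\gamma$ has $h(e_k)\le1$, and some $y\in D$ has $y_k=1$. Hence $J(e_k)=1$. Put

$$f(k,t)=e^t,\qquad\nu_\theta=\sum_k(4^{-k}+\theta2^{-k})\,\delta_{e_k},\quad\theta\ge0.$$

The pairs $(f,\nu_\theta)$ all satisfy the same constraint, and their energies are $I(f)+\frac13+\theta<\infty$.

For $y\in D$ we have $G(e^t,y_kt)\le(1-y_k)te^t$. So for the pair $(f,\nu_0)$, the right-hand side of (4.2) is at most $\frac32\sum4^{-k}(1-y_k)$. This tends to $0$ along the sequences $y=(1,\dots,1,\,2-2^{n+1},0,\dots)$ with $n$ initial ones.

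Thus $(f,\nu_0)$ is optimal and $(f,\nu_1)$ is not, although $\nu_0$ and $\nu_1$ have the same null sets. Whatever the dual parameter, conditions (i) and (ii) cannot distinguish these two pairs.
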